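\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vp}{\varpi}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}

\begin{document}
\title{A critical population ratio for price formation\\ when the cooperative population cannot commit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a securities market shared by price takers and a cooperative population whose planner cannot commit to future orders. Trading takes place in frequent auctions without fees, over an infinite discounted horizon. The securities are in fixed supply, the planner has a position limit, holding costs are smooth and uniformly convex, and inventories receive bounded idiosyncratic shocks. We determine how far a subgame perfect equilibrium with $N$ agents can be from the competitive one as the time between auctions tends to zero. The answer depends on one number $\kappa$, which is the ratio of the two population sizes when all agents have the same cost. From an inefficient initial allocation, the largest price error, rent and welfare loss are of exact order $N^{\kappa-1/2}$ if $\kappa<1/2$, of order $1/\log N$ if $\kappa=1/2$, and of order one if $\kappa>1/2$. With equal costs, all equilibria therefore become competitive if and only if at most one third of the agents cooperate. Above the threshold, the shock of a single agent can move the price by an amount that does not vanish as $N\to\infty$. For quadratic costs with proportional Hessians, the largest limiting rent is the fraction $(1-1/(4\kappa^2))^+$ of the commitment rent.
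\end{abstract}

\section{Introduction}

How large can a group of coordinated traders be before the price of a security ceases to be determined by fundamentals? In this paper we answer this question for an inventory market in which the group is free to revise its plans at every trading date.

Mean field models of price formation derive the price from the market clearing condition. Gomes \& Sa\'ude~\cite{GS} treat a deterministic market. Fujii \& Takahashi~\cite{FT1,FT2} treat financial firms whose inventories are hit by client orders, and prove that the finite-agent price converges to its mean-field limit. They add a major agent in~\cite{FT3}, and Cecchin et al.~\cite{CFFL} add asymmetric information.

Our starting point is the work of Fujii~\cite{Fujii}, in which $N_1$ firms directed by a central planner trade with $N_2$ price takers. For a sufficiently small ratio $\delta=N_1/N_2$, he proves that the equilibrium is unique and converges, as the populations grow, to a limit in which the price reacts only to market-wide news. He suggests that a larger cooperative population may be able to manipulate the price, and proposes to study how the equilibrium loses stability as $\delta$ increases.

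The planner in~\cite{Fujii} fixes her entire strategy at time zero. This matters, because the price takers pay a high price today only if they expect her to restrict her sales tomorrow. Once they have bought, she would like to sell more. Coase~\cite{Coase} conjectured that this temptation destroys the market power of a durable goods monopolist. Gul et al.~\cite{GSW} proved the conjecture for stationary equilibria, while Ausubel \& Deneckere~\cite{AD} showed that history-dependent equilibria can restore monopoly profits when there is no gap between the lowest valuation and the cost. The conjecture can also fail with entry of consumers (Sobel~\cite{Sobel}) or with costs that rise with cumulative output (Karp~\cite{Karp}). For securities, the commitment problem of a large trader is studied by Basak~\cite{Basak}, Kihlstrom~\cite{Kihlstrom} and DeMarzo \& Uro\v{s}evi\'c~\cite{DU}.

We remove commitment from the two-population market and consider all its subgame perfect equilibria. We keep the planner, the price takers, the $n$ securities and the random client orders of~\cite{Fujii}. Both populations may have general smooth, uniformly convex holding costs. In place of continuous trading with a fee up to a fixed date, we use auctions without fees, held at intervals $\Delta$ over an infinite discounted horizon. Client orders are bounded, do not depend on the price, and leave the total supply unchanged. The planner has a position limit, and the initial allocation between the populations is inefficient.

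Let $f_1,f_2$ be the holding costs of the two populations and $(X^*,x^*)$ their efficient positions. The relevant size of the cooperative population turns out to be
\[
\kappa=\delta\,\lambda_{\max}\bigl(\nabla^2f_1(X^*)^{-1}\nabla^2f_2(x^*)\bigr),
\]
which equals $\delta$ when $f_1=f_2$. Our main result, Theorem~\ref{th-main}, concerns the limit $\Delta\to0$ for a large but fixed $N=N_1+N_2$. Equilibria exist, and their largest distance from the competitive price is bounded above and below by constant multiples of
\begin{equation}\label{rho}
\rho_N:=\begin{cases}N^{\kappa-\frac12}&\text{if }\kappa<1/2,\\ 1/\log N&\text{if }\kappa=1/2,\\ 1&\text{if }\kappa>1/2.\end{cases}
\end{equation}
The same holds for the planner's rent and for the welfare loss. Thus the convergence exponent decreases continuously from the central limit value $1/2$ as the cooperative population grows. With equal costs it reaches zero when one third of the agents cooperate. Beyond the threshold, some equilibrium prices react to a single agent's client order however large the market is (Theorem~\ref{th-jump}). For quadratic costs with proportional Hessians we also find the largest limiting rent exactly, and it is the same for both orders of the limits in $N$ and $\Delta$ (Theorems~\ref{th-mf} and~\ref{th-quad}).

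The value $1/2$ can be guessed as follows. Take one security, quadratic costs and no noise, and suppose that the planner sells off an excess position $Q$ at the exponential rate $\mu$. In suitable units, her gain over selling it all at the competitive price is
\[
Q^2\Bigl(\frac1{1+\mu}-\frac{1+1/(2\kappa)}{1+2\mu}\Bigr).
\]
This is positive for some $\mu>0$ exactly when $\kappa>1/2$. In a finite market, client orders keep creating imbalances of order $N^{-1/2}$, from which the planner can earn a rent of order $1/N$. The prospect of this small rent makes some restraint credible even when $\kappa\le1/2$. Its effect is amplified from the scale $N^{-1/2}$ up to the scale one, which produces~\eqref{rho}.

The closest result we know is due to Liu et al.~\cite{LMSZ}, on auctions of one object by a seller without commitment. They express credibility as a floor on the seller's continuation profit, and find a cutoff in the number of bidders which decides whether she can do better than an immediate sale. We borrow the idea of such a floor, and of a path along which it binds. Their state is one-dimensional and monotone, and it receives no shocks. Ours is multidimensional and random, and the planner may both buy and sell. To our knowledge, the threshold in $\kappa$ and the rates~\eqref{rho} are new. Our main tool is a logistic differential inequality, in the size of the inventory imbalance, for the support function of the set of equilibrium prices and costs. The use of such sets goes back to Abreu et al.~\cite{APS} and Phelan \& Stacchetti~\cite{PS}.

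Section~\ref{sec-notation} fixes notation. Section~\ref{sec-finite} sets up the finite-agent market, bounds all its equilibria and proves existence. Section~\ref{sec-mf} treats the mean-field market, and Section~\ref{sec-conv} establishes the sharp rates. Section~\ref{sec-concl} discusses what remains open.

\section{Notations}\label{sec-notation}

There are $N=N_1+N_2$ agents, the first $N_1$ of whom are cooperative. The ratio $\delta=N_1/N_2>0$ is fixed. Date $k=0,1,\ldots$ stands for time $k\Delta$, where $0<\Delta\le1/10$. The discount factor is $q:=1-\Delta$, so that $\Delta\sum_{k\ge0}q^k=1$.
\begin{itemize}
\item The shocks $\omega_k=(\chi_k,\zeta_k^1,\ldots,\zeta_k^N)$, $k\ge1$, are i.i.d., and $\omega_k$ is publicly observed just before the auction at date $k$. The random vector $\chi_k$ is market-wide news, and $\zeta_k^i\in\R^n$ is the idiosyncratic shock of agent $i$.
\item $\E_k$ denotes integration over $(\omega_l)_{l>k}$. It is defined for every value of the past.
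\item $K$ and $c$ denote positive constants whose values vary between occurrences. They may depend on $\delta$, the cost functions, the position limit, the initial average positions and the law of $\zeta_1^1$. They never depend on $N$, on $\Delta$ or on the equilibrium. We write $a\asymp b$ if $cb\le a\le Kb$.
\end{itemize}

\section{Price formation in a finite-agent market}\label{sec-finite}

Each agent holds a position in $\R^n$. Between the auctions at dates $k-1$ and $k$, client orders change the position of agent $i$ by
\[
\sqrt\Delta\Bigl(\zeta_k^i-\frac1N\sum_{j=1}^N\zeta_k^j\Bigr).
\]
These flows add up to zero. We may think of them as settled at the last auction price, so that the associated cash has mean zero and can be ignored. The initial positions are deterministic, and their averages $\bar X$ and $\bar x$ over the cooperative and non-cooperative populations do not depend on $N$.

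An agent of population $p\in\{1,2\}$ who trades from $x^-$ to $x$ at date $k$, at the price $\vp_k$, incurs the cost
\begin{equation}\label{stage}
\ip{\vp_k}{x-x^-}+\Delta\bigl(f_p(x)-\ip{d_k}{x}\bigr),
\end{equation}
where $d_k$ is the dividend rate. The efficient allocation $(X^*,x^*)$ minimizes $\delta f_1(X)+f_2(x)$ subject to $\delta X+x=\delta\bar X+\bar x$. We put $y^*:=\nabla f_1(X^*)=\nabla f_2(x^*)$. The following conditions are in force throughout the paper.

\begin{assumption}\label{A}
{\rm(i)} The functions $f_1,f_2$ are $C^2$ with Lipschitz Hessians, and $L^{-1}I\le\nabla^2f_p\le LI$ for some $L>0$.\\
{\rm(ii)} The $\zeta_k^i$ are i.i.d.\ and independent of the news. Their law does not depend on $N$ or $\Delta$, and has bounded support, mean zero and a positive second moment. Only values in this support are considered.\\
{\rm(iii)} The $d_k$ are uniformly bounded Borel functions of $(\chi_1,\ldots,\chi_k)$.\\
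{\rm(iv)} The position limit of the cooperative agents is a compact convex set $A_1\subset\R^n$ with $X^*$ in its interior. Moreover $\bar X\in A_1$ and $\bar X\ne X^*$.
\end{assumption}

The next condition is used only where it is mentioned.

\begin{assumption}\label{AQ}
The functions $f_1,f_2$ are quadratic and their Hessians are proportional.
\end{assumption}

\subsection{Problem for the non-cooperative agents}

A non-cooperative agent takes a bounded adapted price process $\vp$ as given. She minimizes the expected discounted sum of~\eqref{stage} over adapted positions with $\sum_kq^k\E|x_k|^2<\infty$.

\begin{lemma}\label{lem-fringe}
Her unique optimal position is determined by
\begin{equation}\label{euler}
\vp_k-q\E_k\vp_{k+1}=\Delta\bigl(d_k-\nabla f_2(x_k)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The difference $x_{k+1}^--x_k$ is exogenous. After summation by parts, her cost is a constant plus
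\[
\E\sum_kq^k\bigl[\ip{\vp_k-q\E_k\vp_{k+1}-\Delta d_k}{x_k}+\Delta f_2(x_k)\bigr].
\]
Each term is strictly convex in $x_k$. Its minimizer solves~\eqref{euler} and is uniformly bounded, hence admissible.
\end{proof}

In particular, all non-cooperative agents hold the same position after trading. They hold $x^*$ at the \emph{competitive price}
\[
\vp_k^*:=\Delta\sum_{j\ge0}q^j\E_kd_{k+j}-y^*,
\]
which depends on the news alone and not on $N$.

Suppose that the cooperative agents hold $X_k$ on average after the auction, and call $Q_k:=\delta(X_k-X^*)$ the \emph{imbalance}. The market clears if and only if $x_k=x^*-Q_k$. Define
\begin{align*}
F(Q)&:=f_2(x^*-Q)-f_2(x^*)+\ip{y^*}{Q},& h(Q)&:=\nabla F(Q),\\
D(Q)&:=\delta\bigl(f_1(X^*+Q/\delta)-f_1(X^*)\bigr)-\ip{y^*}{Q},& G(Q)&:=\ip{h(Q)}{Q}+D(Q).
\end{align*}
Each of $F,D,G$ and $|h|^2$ is comparable to $|Q|^2$, we have $G\ge D$, and $h$ is a $C^1$ diffeomorphism of $\R^n$. By Lemma~\ref{lem-fringe}, the market clears at all dates if and only if the \emph{premium} $v_k:=\vp_k-\vp_k^*$ satisfies
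\begin{equation}\label{price}
v_k=\Delta h(Q_k)+q\E_kv_{k+1}.
\end{equation}

We set
\[
\kappa:=\delta\,\lambda_{\max}\bigl(\nabla^2f_1(X^*)^{-1}\nabla^2f_2(x^*)\bigr),\qquad \theta:=2\kappa .
\]
If $f_1=f_2$, then $X^*=x^*$ and $\kappa=\delta$. A linear change of coordinates for positions, with the dual change for prices, leaves $\kappa$ unchanged. We use it to arrange $\nabla^2F(0)=I$. The smallest eigenvalue of $\nabla^2D(0)$ is then $1/\kappa=2/\theta$. Under Assumption~\ref{AQ}, $F(Q)=|Q|^2/2$ and $D(Q)=|Q|^2/\theta$.

\subsection{Problem for the cooperative agents}
\subsubsection{Problem description}

At each date the planner chooses one position $X_k\in A_1$ for all her members. Equal positions are the cheapest way to carry a given total. Equivalently, she chooses $Q_k\in A:=\delta(A_1-X^*)$. The imbalance before the auction is
\[
Z_0=z:=\delta(\bar X-X^*)\in A\setminus\{0\},\qquad Z_k=Q_{k-1}+\xi_k\quad(k\ge1),
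\]
where $\xi_k:=\delta\sqrt\Delta\bigl(N_1^{-1}\sum_{i\le N_1}\zeta_k^i-N^{-1}\sum_{i\le N}\zeta_k^i\bigr)$. A direct computation gives
\begin{equation}\label{xi}
\E\xi_k=0,\qquad|\xi_k|\le K\sqrt\Delta,\qquad\E|\xi_k|^2=\nu\Delta,\qquad\nu:=\frac{\delta\,\E|\zeta_1^1|^2}{N}.
\end{equation}
We always take $N$ so large that $\nu\le1/2$.

The planner minimizes the expected discounted total cost of her members. Divided by $N_2$, her cost at date $l$ is
\[
\ip{\vp_l^*+v_l}{Q_l-Z_l}+\Delta\bigl(D(Q_l)+\ip{y^*-d_l}{Q_l}\bigr),
\]
up to an exogenous term. Since $\vp_l^*-q\E_l\vp_{l+1}^*=\Delta(d_l-y^*)$, summation by parts cancels the terms in $\vp^*$ against those in $y^*-d_l$, again up to terms which she cannot affect. So at date $k$ she maximizes the \emph{rent}
\begin{equation}\label{rent}
\Pi_k:=\E_k\sum_{l\ge k}q^{l-k}\bigl[\ip{v_l}{Z_l-Q_l}-\Delta D(Q_l)\bigr].
\end{equation}
This is her saving, divided by $N_2$, relative to trading efficiently at competitive prices.

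A \emph{history} at date $k$ is a sequence $H=(Q_0,\omega_1,\ldots,Q_{k-1},\omega_k)$. It determines the current imbalance $Z(H)$. A \emph{strategy} is a Borel map from histories to $A$. We use the usual form of subgame perfection for one large player facing price takers, as in Chari \& Kehoe~\cite{CK}.

\begin{definition}\label{def-eq}
An equilibrium is a strategy $\widehat Q$ and a bounded Borel premium rule $v(H,Q)$ with the following properties.\\
{\rm(E1)} For every history $H$ and every $Q\in A$,
\[
v(H,Q)=\Delta h(Q)+q\,\E\,v\bigl(H',\widehat Q(H')\bigr),\qquad H':=(H,Q,\omega),
\]
where the expectation is over the next shock $\omega$.\\
{\rm(E2)} After every history, $\widehat Q$ maximizes~\eqref{rent} among all strategies, with $v_l=v(H_l,Q_l)$.
\end{definition}

Condition (E1) says that the market clears after any order of the planner, and that the price takers correctly foresee her later orders. No Markov property is imposed. Public randomization is included, since strategies may depend on the news. We measure an equilibrium by its initial rent $\Pi_0$, its price error $\calP$ and its welfare loss $\calL$, where
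\[
\calP:=\sup_{k\ge0}q^k\,\E|\vp_k-\vp_k^*|,\qquad \calL:=\Delta\sum_{k\ge0}q^k\,\E\bigl[F(Q_k)+D(Q_k)\bigr].
\]
Here $N_2\calL$ is the total cost of all agents in excess of the efficient cost.

\subsubsection{Estimates for all equilibria}\label{sec-upper}

In this part we use only that the $\xi_k$ are bounded and centered, with $\E|\xi_k|^2\le\nu\Delta$ and $0<\nu\le1/2$.

A \emph{plan} is a sequence of $A$-valued Borel functions $Q_k$ of the shocks up to date $k$. It may be started at any date and from any imbalance. To a plan we attach
\[
v_k:=\Delta\sum_{j\ge0}q^j\E_kh(Q_{k+j}),\qquad C_k:=\Delta\sum_{j\ge0}q^j\E_kG(Q_{k+j}),\qquad B_k:=\sum_{j\ge1}q^j\E_k\ip{v_{k+j}}{\xi_{k+j}},
\]
and the rent~\eqref{rent}. This $v$ is the unique bounded solution of~\eqref{price}, and $|v_k|+C_k\le K$. The continuation of an equilibrium after a history $H$ is a plan, whose initial values we denote by $v(H),C(H),B(H),\Pi(H)$. We first eliminate future prices from the rent, as in the primal approach of Lucas \& Stokey~\cite{LS}.

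\begin{lemma}\label{lem-id}
Every plan satisfies
\begin{equation}\label{id}
\Pi_k=\ip{v_k}{Z_k}-C_k+B_k,\qquad|v_k|^2\le KC_k,\qquad|B_k|^2\le K\nu C_k .
\end{equation}
\end{lemma}
\begin{proof}
Insert $Z_{l+1}=Q_l+\xi_{l+1}$ into~\eqref{rent}. By~\eqref{price}, the terms containing $Q_l$ add up to
$\ip{q\E_lv_{l+1}-v_l}{Q_l}-\Delta D(Q_l)=-\Delta G(Q_l)$. This proves the identity.

Put $M_{l+1}:=v_{l+1}-\E_lv_{l+1}$. By~\eqref{price} and convexity,
\[
|v_l|^2\le\Delta|h(Q_l)|^2+q\E_l|v_{l+1}|^2-q\E_l|M_{l+1}|^2 .
\]
Iteration gives $|v_k|^2+\sum_{j\ge1}q^j\E_k|M_{k+j}|^2\le KC_k$. In the definition of $B_k$ we may replace $v_{k+j}$ by $M_{k+j}$. The Cauchy--Schwarz inequality and $\sum_{j\ge1}q^j\E|\xi_j|^2\le\nu$ give the last bound.
\end{proof}

\begin{remark}\label{rem-commit}
A planner who can commit may choose any plan. By~\eqref{id}, her optimal rent differs by at most $K\sqrt\nu$ from
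\[
\Pi^{\rm com}:=\max_{Q\in A}\bigl(\ip{h(Q)}{z}-G(Q)\bigr).
\]
This number is positive for every $\delta$, as one sees by taking a small positive multiple of $z$ for $Q$. Under Assumption~\ref{AQ}, $\Pi^{\rm com}=\theta|z|^2/(4(1+\theta))$.
\end{remark}

Without commitment, the planner can always leave her plan and obtain almost her competitive payoff.

\begin{lemma}\label{lem-floor}
In every equilibrium and after every history $H$, writing $Q=\widehat Q(H)$ and omitting the argument $H$,
\begin{align}
\Pi&\ge-K\bigl(\sqrt\nu\,|Z|+\nu\bigr),\label{floor}\\
C&\le\ip vQ+K\bigl(\Delta|Q|^2+\sqrt\nu\,|Q|+\nu\bigr).\label{floor2}
\end{align}
\end{lemma}
\begin{proof}
\textbf{First step.} Consider the strategy which chooses $Q_l=Z_l$ if $Z_l\in A$, and $Q_l=0$ otherwise. Its payoff at date $l$ is at least $-K(|Z_l|^2-q|Q_l|^2)$. In the first case this holds because the payoff is $-\Delta D(Z_l)$. In the second case it holds because $|Z_l|\ge c$, while all premia are bounded by $\max_A|h|$ in view of (E1). Since $\E_l|Z_{l+1}|^2\le|Q_l|^2+\nu\Delta$, the discounted sum telescopes, and (E2) gives
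\begin{equation}\label{rough}
\Pi\ge-K(|Z|^2+\nu).
\end{equation}
By Lemma~\ref{lem-id}, $C=\ip vZ+B-\Pi\le K\sqrt C(|Z|+\sqrt\nu)+K(|Z|^2+\nu)$. Hence, after every history,
\begin{equation}\label{rough2}
C\le K(|Z|^2+\nu),\qquad|v|\le K(|Z|+\sqrt\nu).
\end{equation}

\textbf{Second step.} Let the planner choose $0$ once and then follow $\widehat Q$. The next imbalance is $\xi$, so (E1) and~\eqref{rough2} give $|v(H,0)|\le K\sqrt\nu$. By~\eqref{rough}, her expected rent at the next date is at least $-K\nu$. Now (E2) gives~\eqref{floor}.

\textbf{Third step.} Let $H'=(H,Q,\omega)$. We have $C=\Delta G(Q)+q\E C(H')$ and $B=q\E[\ip{v(H')}{\xi}+B(H')]$. Together with~\eqref{price} and~\eqref{id}, these yield
\[
q\,\E\Pi(H')=\ip vQ-C+\Delta D(Q)+B .
\]
The left side is at least $-K(\sqrt\nu|Q|+\nu)$ by~\eqref{floor} at $H'$. By~\eqref{rough2} at $H'$ we have $C\le K(|Q|^2+\nu)$, so $|B|\le K(\sqrt\nu|Q|+\nu)$. This proves~\eqref{floor2}.
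\end{proof}

Fix an equilibrium, and let $\calE$ be the closure of the set of all triples $(v(H),C(H),\widehat Q(H))$. It is compact. For $P\in\R^n$ and $s>0$, define
\[
U(P):=\max_{(v,C,Q)\in\calE}\bigl(\ip vP-C\bigr)^+,\qquad u(s):=\max_{2F(P)\le s^2}U(P),\qquad m(s):=\frac{u(s)}{s^2}.
\]
Apart from the term $B$, $U(P)$ is the best rent that a continuation of the equilibrium would give to a planner with imbalance $P$. From $|v|^2\le KC$ we get $0\le m\le K$. The function $u$ is nondecreasing. It is locally Lipschitz, because $U$ is Lipschitz and $F(tP)\le tF(P)$ for $t\in[0,1]$. Fix $R\ge1$ such that $2F(P)\le R^2$ whenever $|P|\le|z|+1$.

\begin{proposition}\label{prop-ode}
For almost every $s\in[\sqrt\nu,R]$,
\begin{equation}\label{ode}
s\,m'(s)\le(\theta-1+Ks)\,m(s)-c\,m(s)^2+K\Bigl(\Delta+\frac{\sqrt\nu}s\Bigr).
\end{equation}
Suppose also that Assumption~\ref{AQ} holds and $\theta>1$, and put $m_*:=(1-1/\theta)/4$. Then, for almost every such $s$ with $m(s)>m_*$,
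\begin{equation}\label{odeQ}
s\,m'(s)\le-c\,(m(s)-m_*)+K\Bigl(\Delta+\frac{\sqrt\nu}s\Bigr).
\end{equation}
\end{proposition}
\begin{proof}
Let $u$ be differentiable at $s$. If $u(s)=0$, then $u'(s)=0$ and there is nothing to prove. Otherwise choose $P$ with $2F(P)\le s^2$ and $(v,C,Q)\in\calE$ such that $u(s)=U(P)=\ip vP-C$.

\textbf{First step.} Since $C\ge0$, we have $v\ne0$. The point $P$ maximizes $\ip v\cdot$ on $\{2F\le s^2\}$, so $2F(P)=s^2$. The function
$P'\mapsto u(\sqrt{2F(P')})-\ip v{P'}+C$
is nonnegative and vanishes at $P$. Differentiating it there gives
\begin{equation}\label{grad}
v=u'(s)\,h(P)/s .
\end{equation}
The recursions for $v$ and $C$ show that
\[
\ip vP-C\le\Delta\bigl(\ip{h(Q)}P-G(Q)\bigr)+qU(P)
\]
for every triple coming from a history. This inequality and~\eqref{floor2} extend to $\calE$ by continuity. For our triple the left side equals $U(P)$, and therefore
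\begin{equation}\label{stat}
0<u(s)\le\ip{h(Q)}P-G(Q).
\end{equation}
In particular, $\eta:=|Q|/s$ lies in $(0,K]$. Put $J:=\ip{h(P)}{P-Q}/s^2$. Inserting~\eqref{floor2} and~\eqref{grad} into $u(s)=\ip vP-C$, and using $s\ge\sqrt\nu$, we obtain
\begin{equation}\label{key}
J\,\frac{u'(s)}s\le m(s)+K\Bigl(\Delta+\frac{\sqrt\nu}s\Bigr).
\end{equation}

\textbf{Second step.} We bound $J$ from below in two ways. By~\eqref{stat}, $\ip{h(Q)}{P-Q}\ge D(Q)$. Hence
\[
Js^2\ge\ip{h(P)-h(Q)}{P-Q}+D(Q)\ge c\bigl(|P-Q|^2+|Q|^2\bigr)\ge cs^2,
\]
so $J\ge c$. Next, Taylor expansion at the origin gives
\begin{gather*}
|P|,\ |h(P)|\le(1+Ks)s,\qquad\ip{h(P)}P\ge(1-Ks)s^2,\\
|h(Q)|\le(1+Ks)|Q|,\qquad G(Q)\ge(1+1/\theta-Ks)|Q|^2 .
\end{gather*}
With~\eqref{stat}, it follows that
\begin{equation}\label{taylor}
J\ge1-\eta-Ks,\qquad m\le\eta-(1+1/\theta)\eta^2+Ks\eta .
\end{equation}
Dividing the second inequality by $\eta\le K$ gives $\eta\le\theta/(1+\theta)-cm+Ks$. Thus $J\ge J_0-Ks$, where $J_0:=1/(1+\theta)+cm$. Both $J$ and $J_0$ are bounded away from zero and $m$ is bounded, so
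\[
\frac1J\le\frac1{J_0}+Ks\le1+\theta-cm+Ks .
\]
Since $sm'=u'/s-2m$, inequality~\eqref{key} yields~\eqref{ode}.

\textbf{Third step.} Under Assumption~\ref{AQ}, \eqref{taylor} holds without the terms in $Ks$. The concave function $\eta-(1+1/\theta)\eta^2$ lies below its tangent at $1/2$, which is $m_*-(\eta-1/2)/\theta$. Hence $J\ge1/2+\theta(m-m_*)$. For $m>m_*>0$ this gives $m(1/J-2)\le-c(m-m_*)$, and~\eqref{key} yields~\eqref{odeQ}.
\end{proof}

Integrating these inequalities gives our first main result.

\begin{theorem}\label{th-upper}
Under Assumption~\ref{A}, every equilibrium satisfies
\[
\calP+|\Pi_0|+\calL\le\begin{cases}K\bigl(\nu^{\frac12-\kappa}+\Delta\bigr)&\text{if }\kappa<1/2,\\[2pt] K\bigl(1/\log(1/\nu)+\sqrt\Delta\bigr)&\text{if }\kappa=1/2.\end{cases}
\]
If Assumption~\ref{AQ} also holds and $\kappa>1/2$, then $\Pi_0\le\bigl(1-\frac1{4\kappa^2}\bigr)\Pi^{\rm com}+K(\nu^c+\Delta)$.
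\end{theorem}
\begin{proof}
Put $s=\sqrt\nu\,e^t$ and $\widetilde m(t):=e^{-Ks}m(s)$, with the constant $K$ of~\eqref{ode}. Then $\widetilde m(0)\le K$ and
\[
\widetilde m'\le(\theta-1)\widetilde m-c\widetilde m^2+K(\Delta+e^{-t})\qquad\text{a.e.\ on }[0,\log(R/\sqrt\nu)].
\]
If $\theta<1$, Gronwall's inequality gives $\widetilde m(t)\le K(e^{-(1-\theta)t}+\Delta)$. If $\theta=1$, put $\psi(t):=M((1+t)^{-1}+\sqrt\Delta)$. For a large constant $M$ we have $\psi(0)\ge\widetilde m(0)$ and $\psi'\ge-c\psi^2+K(\Delta+e^{-t})$, so $\widetilde m\le\psi$. Taking $s=R$, we see in both cases that $u(R)+\sqrt\nu$ obeys the asserted bound.

By~\eqref{id} and~\eqref{floor}, $\ip{v_0}z-C_0\ge-K\sqrt\nu$. On the other hand, $\ip{v_0}{z+P}-C_0\le u(R)$ for every unit vector $P$. Hence $|v_0|\le u(R)+K\sqrt\nu$ and $C_0\le|v_0||z|+K\sqrt\nu$. These estimates bound $|\Pi_0|$ through~\eqref{id}, and they bound $\calL\le KC_0$. At any date, the definition of $u$ gives $|v_k|\le u(R)+C_k$. Since $q^k\E C_k\le C_0$, we get $\calP\le u(R)+C_0$.

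For the last assertion we may assume $\sqrt\nu\le|z|$, since $\Pi_0\le K$. Gronwall's inequality applied to $(m-m_*)^+$ and~\eqref{odeQ} give $m(|z|)\le m_*+K(\nu^c+\Delta)$. Finally, $\Pi_0\le u(|z|)+K\sqrt\nu$ and $m_*|z|^2=(1-\theta^{-2})\Pi^{\rm com}$.
\end{proof}

\subsubsection{Existence of equilibria}

We now use~\eqref{xi} in full. The first step is a plan which stays close to the efficient allocation and earns a rent of order $\nu$ at all dates. It lets the premium rise when client orders bring securities to the cooperative agents. We call it the \emph{resting plan}.

\begin{lemma}\label{lem-rest}
There are constants $a,c>0$ with the following property. Put $\nu_*:=a\nu/10$. If $\Delta\le c\nu$, there is a plan, not depending on the initial imbalance, such that
\[
v_0=0,\qquad|v_k|\le K\sqrt\nu,\qquad\Pi_k\ge\nu_*
\]
for all $k$ and all values of the shocks. Its initial rent $w\in[\nu_*,1]$ does not depend on the initial imbalance either.
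\end{lemma}
\begin{proof}
Let $0<a\le1/5$ and $r:=2a\sqrt\nu$. In this proof $K$ does not depend on $a$. By~\eqref{xi}, $|\xi_k|\le a\sqrt\nu$ once $\Delta/\nu$ is small enough. Define
\[
p_0:=0,\qquad p_{k+1}:=qp_k+a\,\mathbf 1_{\{|p_k|\le r\}}\,\xi_{k+1},\qquad Q_k:=h^{-1}\bigl((1+q)p_k\bigr).
\]
By induction $|p_k|\le1.1\,r$. Hence $|Q_k|\le Ka\sqrt\nu$, and $Q_k\in A$ if $a$ is small. Since $\Delta(1+q)+q^2=1$, the process $p$ solves~\eqref{price}, so $v=p$. Using $p_0=0$ for the initial date, we get $C_k+|\ip{v_k}{Z_k}|\le Ka^2\nu$ for all $k$.

The recursion gives $\E_k|p_{k+j}|^2\le q^{2j}|p_k|^2+a^2\nu\le r^2(1.21\,q^{2j}+1/4)$. By Chebyshev's inequality and $q\ge0.9$,
\[
\Delta\sum_{j\ge0}q^j\,\E_k\mathbf 1_{\{|p_{k+j}|>r\}}\le\frac{1.21}{1+q+q^2}+\frac14\le\frac34 .
\]
Therefore
\[
B_k=qa\nu\,\Delta\sum_{j\ge0}q^j\,\E_k\mathbf 1_{\{|p_{k+j}|\le r\}}\in[a\nu/5,\,a\nu].
\]
By~\eqref{id}, $\Pi_k\ge a\nu/5-Ka^2\nu$, which is at least $\nu_*$ for a small fixed $a$. Finally, $w=B_0-C_0$.
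\end{proof}

The next theorem is an approximate converse of~\eqref{floor}. Its punishments are of the stick-and-carrot type introduced by Abreu~\cite{Abreu}: a deviation is followed by a period of competitive prices, and then by the resting plan.

\begin{theorem}\label{th-exist}
Under Assumption~\ref{A}, there are constants $K_0,c_0>0$ such that the following holds for $\Delta\le c_0\nu$. Every plan with $\Pi_k\ge K_0\Delta$, for all $k$ and all values of the shocks, is the outcome of an equilibrium. In particular, the resting plan is an equilibrium outcome, whatever the value of $\kappa$.
\end{theorem}
\begin{proof}
\textbf{First step: the length of the punishment.} By~\eqref{xi} and Young's inequality, there is $K_1$ such that
\[
F(Q+\xi)\le\overline F(Q):=F(Q)+\tfrac12D(Q)+K_1\Delta
\]
for all $Q\in A$ and all values of $\xi$. Choose $K_2$ such that $D(Q)<2K_1\Delta$ implies $\overline F(Q)\le K_2\Delta$. Put $K_0:=\max_A(F+D)+K_1+2K_2$. Choose $c_0$ so small that Lemma~\ref{lem-rest} applies and $K_0\Delta\le\nu_*\le w$.

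There is an integer $j_0\ge1$ with $b:=q^{j_0}w\in[K_2\Delta,2K_2\Delta]$. Put $\tau(Q):=\Delta\overline F(Q)+b$, so that $\tau(0)\le\tau(Q)\le K_0\Delta$ on $A$. Let $j(Q)\ge0$ be the largest integer with $q^{j(Q)}w\ge\tau(Q)$. We claim that
\begin{equation}\label{round}
q^{j(Q)+1}w\le\Delta\bigl(F(Q)+D(Q)\bigr)+b .
\end{equation}
If $D(Q)\ge2K_1\Delta$, this follows from $q^{j(Q)+1}w<\tau(Q)$. Otherwise
$\tau(Q)\le K_2\Delta^2+b\le(1+\Delta)b\le q^{j_0-1}w$.
Then $j(Q)\ge j_0-1$, and the left side of~\eqref{round} is at most $b$.

\textbf{Second step: the strategy and the premium rule.} The planner starts with the given plan. Whenever she chooses a value $Q$ other than the one currently prescribed, the current plan is replaced by a new one: choose $0$ at the next $j(Q)$ dates, and then start the resting plan.

The premium of the new plan is zero at the waiting dates and at the first date of the resting plan. Its rent at the date after the deviation is therefore $q^{j(Q)}w$. Let $v(H,Q)$ be the premium of the current plan if $Q$ is the prescribed value, and $\Delta h(Q)$ otherwise. Then (E1) holds.

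\textbf{Third step: optimality.} We check that, after every history,
\begin{equation}\label{ic}
\Pi(H)\ge\Delta F(Z(H))+b .
\end{equation}
The right side is at most $\tau(Q^-)$, where $Q^-$ is the previous choice, or $z$ at date $0$. On the given plan and on the resting plan, $\Pi\ge K_0\Delta\ge\tau(Q^-)$. At a waiting date that follows a deviation to $Q$, we have $Q^-\in\{Q,0\}$, so $\Pi\ge q^{j(Q)}w\ge\tau(Q)\ge\tau(Q^-)$. This proves~\eqref{ic}.

By~\eqref{round} and the convexity of $F$, a single deviation to $Q$ at the imbalance $Z$ yields
\[
\Delta\ip{h(Q)}{Z-Q}-\Delta D(Q)+q^{j(Q)+1}w\le\Delta\bigl(F(Q)+\ip{h(Q)}{Z-Q}\bigr)+b\le\Delta F(Z)+b .
\]
Thus no single deviation is profitable. By induction, no strategy that agrees with $\widehat Q$ from some fixed date on is profitable. Payoffs are bounded and discounted, so (E2) follows.
\end{proof}

\section{Mean-field equilibrium}\label{sec-mf}

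In infinite populations, client orders cancel within each population. Accordingly, we define the \emph{mean-field market} by Definition~\ref{def-eq} with $\omega_k=\chi_k$ and $\xi_k=0$. The equilibria with a nonvanishing rent constructed below follow Ausubel \& Deneckere~\cite{AD}: slow trading is supported by the threat of a stationary equilibrium.

\begin{theorem}\label{th-mf}
Let Assumption~\ref{A} hold.\\
{\rm(i)} In every equilibrium of the mean-field market, $\calP+|\Pi_0|+\calL$ is at most $K\Delta$ if $\kappa<1/2$, and at most $K\sqrt\Delta$ if $\kappa=1/2$.\\
{\rm(ii)} If Assumption~\ref{AQ} also holds, the mean-field market has an equilibrium for every $\Delta$, and
\[
\lim_{\Delta\to0}\ \sup_{\rm equilibria}\Pi_0=\Bigl(1-\frac1{4\kappa^2}\Bigr)^+\Pi^{\rm com}.
\]
\end{theorem}
\begin{proof}
The estimates of Section~\ref{sec-upper} apply with every $\nu\in(0,1/2]$. Letting $\nu\to0$ in Theorem~\ref{th-upper} gives (i) and the upper bound in (ii).

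Let Assumption~\ref{AQ} hold. For $\lambda\in(0,1)$, the strategy $\widehat Q=\lambda Z$ and the rule $v(H,Q)=\Delta Q/(1-q\lambda)$ satisfy (E1). By~\eqref{id}, choosing $Q$ once and then following this strategy yields
\[
\frac{\Delta\ip QZ}{1-q\lambda}-\frac{\Delta(1+1/\theta)|Q|^2}{1-q\lambda^2}.
\]
This is maximal at $Q=\lambda Z\in A$ provided that
\[
\lambda=\frac{\theta}{2(1+\theta)}\cdot\frac{1-q\lambda^2}{1-q\lambda}.
\]
The second fraction lies in $[1,2]$ for $\lambda\in[0,1]$. Hence the equation has a solution with $0<\lambda\le\theta/(1+\theta)$, which defines an equilibrium. Its rent at $Z$ is $\Delta\lambda|Z|^2/(2(1-q\lambda))\le\theta\Delta|Z|^2/2$. Together with (i), this proves (ii) for $\theta\le1$.

Let $\theta>1$, fix $\mu>1/(\theta-1)$, and consider the plan $Q_k=(1-\mu\Delta)^kz/2$. By~\eqref{id}, the ratio $\Pi_k/|Z_k|^2$ is the same for all $k\ge1$. As $\Delta\to0$,
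\[
\frac{\Pi_1}{|Z_1|^2}\to\frac1{1+\mu}-\frac{1+1/\theta}{1+2\mu}>0,\qquad
\frac{\Pi_0}{|z|^2}\to\frac1{2(1+\mu)}-\frac{1+1/\theta}{4(1+2\mu)}>\frac1{4(1+\mu)} .
\]
From the first deviation on, use the stationary premium rule above, and the stationary strategy at all later dates. A deviation at $Z$ then yields at most $\theta\Delta|Z|^2/2$, so the plan is an equilibrium outcome for small $\Delta$. As $\mu\downarrow1/(\theta-1)$, the bound $|z|^2/(4(1+\mu))$ tends to $m_*|z|^2=(1-\theta^{-2})\Pi^{\rm com}$.
\end{proof}

\section{Convergence to the mean-field limit}\label{sec-conv}

We return to the finite-agent market with general costs, and show that the dependence on $N$ in Theorem~\ref{th-upper} is sharp. The planner will follow a deterministic path up to a time $T$ and then start the resting plan. It is convenient to describe the path backwards, using the clock $\sigma=e^{T-t}-1$.

\begin{lemma}\label{lem-path}
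Fix $N$. Let $\gamma:[0,\bar\sigma]\to A$ be continuous except for finitely many jumps, and put
\[
V(\sigma):=\int_0^\sigma h(\gamma),\qquad I(\sigma):=\int_0^\sigma G(\gamma),\qquad S(\sigma):=\ip{V(\sigma)}{\gamma(\sigma)}-I(\sigma).
\]
Suppose that $S\ge-\nu_*/2$ on $[0,\bar\sigma]$ and that $\ip{V(\bar\sigma)}z-I(\bar\sigma)\ge-\nu_*/2$. Then for all small $\Delta$ there is a plan satisfying the condition of Theorem~\ref{th-exist} for which, as $\Delta\to0$,
\[
v_0\to\frac{V(\bar\sigma)}{1+\bar\sigma},\qquad C_0\ge\frac{I(\bar\sigma)}{1+\bar\sigma}-o(1),\qquad\Pi_0\ge\frac{\ip{V(\bar\sigma)}z-I(\bar\sigma)+\nu_*}{1+\bar\sigma}-o(1).
\]
\end{lemma}
\begin{proof}
Put $T:=\log(1+\bar\sigma)$, $M:=\lceil T/\Delta\rceil$ and $\sigma_k:=e^{T-k\Delta}-1$. Let $Q_k:=\gamma(\sigma_k)$ for $k<M$, and start the resting plan at date $M$. For $k\le M$, the premium $v_k=\Delta\sum_{l=k}^{M-1}q^{l-k}h(Q_l)$ is deterministic. So~\eqref{id} gives
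\[
\Pi_k=\ip{v_k}{Z_k}-\Delta\sum_{l=k}^{M-1}q^{l-k}G(Q_l)+q^{M-k}w .
\]
The two sums are Riemann sums. Uniformly in $k<M$, they equal $V(\sigma_k)/(1+\sigma_k)+o(1)$ and $I(\sigma_k)/(1+\sigma_k)+o(1)$, while $q^{M-k}=1/(1+\sigma_k)+o(1)$. Since $w\in[\nu_*,1]$, this proves the three estimates at date $0$.

Each of these three quantities changes by $O(\Delta)$ from $k$ to $k+1$, and $Z_{k+1}=\gamma(\sigma_k)+O(\sqrt\Delta)$. Hence, uniformly in $k<M$ and in the shocks,
\[
\Pi_{k+1}=\frac{S(\sigma_k)+w}{1+\sigma_k}+o(1).
\]
Thus $\Pi_k\ge\nu_*/(2(1+\bar\sigma))-o(1)$ for $0\le k\le M$, and $\Pi_k\ge\nu_*$ afterwards. Both bounds exceed $K_0\Delta$ for small $\Delta$.
\end{proof}

We can now prove the main theorem. Recall $\rho_N$ from~\eqref{rho}.

\begin{theorem}\label{th-main}
Let Assumption~\ref{A} hold and let $\delta$ be fixed. There are $c,K,N_0>0$, and for each $N\ge N_0$ a number $\Delta_N>0$, such that the following statements hold for $\Delta\le\Delta_N$.\\
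{\rm(i)} Every equilibrium satisfies $\calP+|\Pi_0|+\calL\le K\rho_N$.\\
{\rm(ii)} There is an equilibrium in which each of $|\vp_0-\vp_0^*|$, $\Pi_0$ and $\calL$ is at least $c\rho_N$.\\
In particular,
\[
\lim_{N\to\infty}\ \limsup_{\Delta\to0}\ \sup_{\rm equilibria}\calP=0\qquad\text{if and only if}\qquad\kappa\le\frac12 .
\]
When $f_1=f_2$, this condition reads $N_1\le N/3$.
\end{theorem}
\begin{proof}
Since $\nu\asymp1/N$, assertion (i) follows from Theorem~\ref{th-upper} if $\kappa\le1/2$. If $\kappa>1/2$, it follows from~\eqref{id} and the compactness of $A$. For (ii) we construct a path to which Lemma~\ref{lem-path} applies.

\textbf{First step: the path.} Let $\ee$ be a unit eigenvector of $\nabla^2D(0)$ for the eigenvalue $2/\theta$, with its sign chosen so that $\ip\ee z\ge0$. Put $\varphi(\alpha):=h^{-1}(\alpha\ee)$ and $\ell(\alpha):=\ip\ee{\varphi(\alpha)}$. Then $\ell'>0$ and, as $\alpha\downarrow0$,
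\begin{equation}\label{exp}
\ell'(\alpha)=1+O(\alpha),\qquad D(\varphi(\alpha))=\frac{\alpha^2}\theta+O(\alpha^3),\qquad\frac{\alpha\,\ell'(\alpha)}{D(\varphi(\alpha))}=\frac\theta\alpha+O(1).
\end{equation}
Let $Q^\circ$ be a positive multiple of $\ee+z/|z|$, so small that $Q^\circ\in A$ and $\ip{h(Q^\circ)}z\ge2G(Q^\circ)$. Put $g:=\ip\ee{Q^\circ}>0$. Fix $\alpha_1>0$ such that $\varphi([0,\alpha_1])\subset A$ and $\ell(\alpha_1)\le g/4$. None of these choices depends on $N$.

Let $\alpha_0$ be a small constant multiple of $\sqrt\nu$, such that $D(\varphi(\alpha_0))\le\nu_*/2$. For large $N$ we have $\alpha_0\le\alpha_1/2$. On $[\alpha_0,\alpha_1]$ define the increasing functions
\begin{equation}\label{Y}
Y(\alpha):=\alpha_0\exp\int_{\alpha_0}^\alpha\frac{\beta\,\ell'(\beta)}{D(\varphi(\beta))}\,d\beta,\qquad\Sigma(\alpha):=1+\int_{\alpha_0}^\alpha\frac{Y'(\beta)}\beta\,d\beta .
\end{equation}
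Put $Y_1:=Y(\alpha_1)$, $\Sigma_1:=\Sigma(\alpha_1)$ and $\bar\sigma:=\Sigma_1+gY_1/(2D(Q^\circ))$. The path has three pieces:
\[
\gamma:=\varphi(\alpha_0)\ \text{ on }[0,1],\qquad\gamma(\Sigma(\alpha)):=\varphi(\alpha)\ \text{ for }\alpha\in[\alpha_0,\alpha_1],\qquad\gamma:=Q^\circ\ \text{ on }(\Sigma_1,\bar\sigma].
\]

\textbf{Second step: the conditions of Lemma~\ref{lem-path}.} On the first piece, $S(\sigma)=-\sigma D(\varphi(\alpha_0))\ge-\nu_*/2$.

On the second piece, $V(\Sigma(\alpha))=Y(\alpha)\ee$ and $G(\varphi)=\alpha\ell+D(\varphi)$. Therefore
\[
\frac{d}{d\alpha}S(\Sigma(\alpha))=Y'\ell+Y\ell'-\bigl(\alpha\ell+D(\varphi)\bigr)\frac{Y'}\alpha=Y\ell'-D(\varphi)\frac{Y'}\alpha=0
\]
by~\eqref{Y}. On the third piece,
\[
S(\sigma)=S(\Sigma_1)+Y_1\bigl(g-\ell(\alpha_1)\bigr)-(\sigma-\Sigma_1)D(Q^\circ)\ge S(\Sigma_1).
\]
So $S\ge-\nu_*/2$ everywhere.

Since $G\ge D$, we have $(\bar\sigma-\Sigma_1)G(Q^\circ)\ge gY_1/2$. Using the choice of $Q^\circ$ and the identity $I(\Sigma_1)=Y_1\ell(\alpha_1)-S(\Sigma_1)$, we obtain
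\[
\ip{V(\bar\sigma)}z\ge gY_1,\qquad I(\bar\sigma)\ge\frac{gY_1}2,\qquad\ip{V(\bar\sigma)}z-I(\bar\sigma)\ge\frac{gY_1}4-\frac{\nu_*}2 .
\]
Lemma~\ref{lem-path} and Theorem~\ref{th-exist} now apply. As $\calL\ge cC_0$, they give for small $\Delta$ an equilibrium in which $|v_0|$, $\Pi_0$ and $\calL$ are all at least $cY_1/(1+\bar\sigma)$.

\textbf{Third step: the order in $N$.} By~\eqref{exp} and~\eqref{Y}, $Y(\alpha)\asymp\alpha_0^{1-\theta}\alpha^\theta$ and $Y'(\alpha)\asymp Y(\alpha)/\alpha$. Hence $Y_1\asymp\alpha_0^{1-\theta}$, and
\[
1+\bar\sigma\asymp1+\alpha_0^{1-\theta}\Bigl(1+\int_{\alpha_0}^{\alpha_1}\beta^{\theta-2}d\beta\Bigr)\asymp\begin{cases}1&\text{if }\theta<1,\\ \log(1/\alpha_0)&\text{if }\theta=1,\\ \alpha_0^{1-\theta}&\text{if }\theta>1.\end{cases}
\]
Since $\alpha_0\asymp N^{-1/2}$ and $\theta=2\kappa$, we conclude that $Y_1/(1+\bar\sigma)\asymp\rho_N$.
\end{proof}

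For quadratic costs, the same path attains the constant of Theorem~\ref{th-mf}.

\begin{theorem}\label{th-quad}
Under Assumptions~\ref{A} and~\ref{AQ}, the finite-agent market satisfies
\[
\lim_{N\to\infty}\ \limsup_{\Delta\to0}\ \Bigl|\sup_{\rm equilibria}\Pi_0-\Bigl(1-\frac1{4\kappa^2}\Bigr)^+\Pi^{\rm com}\Bigr|=0 .
\]
\end{theorem}
\begin{proof}
By Theorems~\ref{th-upper} and~\ref{th-exist}, only the lower bound for $\theta>1$ remains. In the preceding construction take $\ee=z/|z|$ and $\alpha_1=|z|/2$, and omit the third piece. Then $\varphi(\alpha)=\alpha\ee\in A$, and
\[
Y_1=\alpha_0\Bigl(\frac{\alpha_1}{\alpha_0}\Bigr)^\theta,\qquad\bar\sigma=\Sigma_1=1+\frac\theta{\theta-1}\Bigl(\frac{Y_1}{\alpha_1}-1\Bigr).
\]
As before $S\ge-\nu_*/2$, and now $\ip{V(\bar\sigma)}z-I(\bar\sigma)=Y_1|z|/2+S(\bar\sigma)$. Lemma~\ref{lem-path} and Theorem~\ref{th-exist} give equilibria with $\Pi_0\ge Y_1|z|/(2(1+\bar\sigma))-o(1)$ as $\Delta\to0$. As $N\to\infty$ we have $Y_1\to\infty$, and this bound tends to $(1-1/\theta)|z|^2/4=(1-\theta^{-2})\Pi^{\rm com}$.
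\end{proof}

For example, with equal quadratic costs, a cooperative population containing one third of the agents keeps none of its commitment rent in the limit. One containing half of the agents can keep three quarters of it.

Finally, we ask what information moves the price in a large market. Let $\E^0$ denote conditional expectation given all the news $(\chi_k)_{k\ge1}$. Since $\vp^*$ depends on the news alone, $q^k\,\E|\vp_k-\E^0\vp_k|\le2\calP$. So for $\kappa\le1/2$ the limit price reacts only to market-wide news, as it does in~\cite{Fujii}. Above the threshold this can fail.

\begin{theorem}\label{th-jump}
Let Assumption~\ref{A} hold and $\kappa>1/2$. Let $\Gamma$ be a Borel set with $p:=\mathbb P(\zeta_1^1\in\Gamma)\in(0,1)$. There are $t_0,c>0$, independent of $N$, such that for every large $N$ and all sufficiently small $\Delta$ some equilibrium satisfies
\[
\vp_{k_0}=\vp_{k_0}^*+v^\sharp\,\mathbf 1_{\{\zeta_{k_0}^1\in\Gamma\}},\qquad k_0:=\lceil t_0/\Delta\rceil,
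\]
for a deterministic vector $v^\sharp$ with $|v^\sharp|\ge c$. In particular, $\E|\vp_{k_0}-\E^0\vp_{k_0}|\ge2p(1-p)c$.
\end{theorem}
\begin{proof}
The plan in the proof of Theorem~\ref{th-main} has an initial premium $v^\sharp$ with $|v^\sharp|\ge c$, and an initial rent of at least $c$. Consider the following plan. Choose $Q_k=z$ for $k<k_0$. At date $k_0$, start the plan just mentioned if $\zeta_{k_0}^1\in\Gamma$, and the resting plan otherwise. The premium at $k_0$ then has the stated form.

The imbalance at date $k_0$ is $z+\xi_{k_0}$, which changes the initial rent of the first continuation by $O(\sqrt\Delta)$ only. Hence $\Pi_k\ge K_0\Delta$ for $k\ge k_0$ and small $\Delta$. For $k<k_0$ the premia are deterministic, and~\eqref{rent} gives
\[
\Pi_k=\ip{v_k}{Z_k-z}-(1-q^{k_0-k})D(z)+q^{k_0-k}\E_k\Pi_{k_0}\ge-t_0D(z)+e^{-t_0}pc-o(1).
\]
For a small fixed $t_0$ this exceeds $K_0\Delta$ when $\Delta$ is small, so Theorem~\ref{th-exist} applies.
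\end{proof}

\section{Conclusion and discussion}\label{sec-concl}

In the frequent-auction market studied here, a planner without commitment keeps market power in the large population limit, in some equilibrium, exactly when $\kappa>1/2$. Below this value the largest distortion is of order $N^{\kappa-1/2}$, and at it the order is $1/\log N$. Although the initial imbalance need not be small, these orders depend on the costs only through their Hessians at the efficient allocation. A nearly competitive equilibrium exists for every $\kappa$, by Theorem~\ref{th-exist}. What is lost at the threshold is the uniqueness of the limit price.

The results do not decide whether the smallness condition is needed in the commitment model of~\cite{Fujii}, which is a different game. They also leave several questions open. Our lower bounds for general costs take $\Delta\to0$ before $N\to\infty$, and we have not determined the sharp rate when $\Delta$ and $1/N$ are comparable. We have not treated trading fees, or client orders that react to the price. Finally, for $\kappa>1/2$ we know the exact limiting rent only under Assumption~\ref{AQ}.

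\end{document}
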